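# On the Stability Region of Queue-Based CSMA with a Proportional Weight Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghaderi and Srikant (2010) showed that CSMA with link weights of the form $\log(q)/g(q)$ supports a fraction $1-\epsilon$ of the capacity region of an $N$-link network. Their algorithm keeps every weight above a floor, equal to $\epsilon/(2N)$ times the largest weight. We determine how much capacity this floor costs in single-hop networks with Bernoulli arrivals. Apart from a borderline case, one linear program decides on every conflict graph whether the algorithm is stable or its backlog grows linearly. It follows that, for $0<\epsilon<2$, the largest fraction that can be guaranteed on all graphs is exactly $1-\epsilon/2$. Above this fraction, a suitable network alternates between stability and instability at any prescribed finite set of rational loads. On perfect graphs and line graphs, the same floor costs nothing. To lose nothing on all $N$-link graphs, the ratio of the floor to the largest weight must be as small as $N^{-\Theta(N)}$.

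## I. INTRODUCTION

Links that share a wireless medium have to be scheduled so that conflicting links do not transmit together. Maximum weight scheduling [2] stabilizes every arrival rate in the capacity region, but it solves a hard global problem in each slot. CSMA algorithms replace this computation by a Markov chain on the schedules, which the links run by carrier sensing [3], [4].

When the weights are functions of the queue lengths, the analysis of such an algorithm usually needs them to change more slowly than the chain mixes. Building on [4], Ghaderi and Srikant [1] achieve this with two devices. The first is a weight function $f(q)=\log(1+q)/g(q)$, where $g$ may grow arbitrarily slowly. The second is a floor $\frac{\epsilon}{2N}f(q_{max})$ under all weights, which hides the fluctuations of short queues. They obtain stability on $(1-\epsilon)\Lambda$, where $\Lambda$ is the capacity region. A proportional floor is also used in the multihop algorithm of [7].

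The limits of the first device were studied by Ghaderi, Borst and Whiting [6], who showed that more aggressive weights can cause instability. For the second device we know only of sufficient conditions. Shah and Shin [5] obtain the whole of $\Lambda$ with the asymptotically smaller floor $\sqrt{f(q_{max})}$, and the algorithm with the proportional floor is itself sometimes described as maximally stable [6, Sec. III-B]. One could therefore suspect that the factor $1-\epsilon$ comes only from the proof.

In this paper, we show that the loss is real and compute it. We find the stability region of the algorithm on every conflict graph, up to a borderline case. The criterion is the same for all weight functions in a class that contains $\log\log q$ and $\log q/\log\log q$. From it we derive the best possible guarantee, networks in which reducing all arrival rates destroys stability, and the largest floor that costs no capacity.

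Several ingredients have precedents. Queue-based weights are commonly viewed as dual variables [3], [11]. Our test function is a normalized and tilted version of the usual function $\sum_i\int_0^{q_i}f$ [10], and our separation of time scales follows the idea of [4], [1]. Growth rates in overload have been described by optimization problems in [12]. Stability regions of CSMA without queue-based weights have been computed for small examples [8], and non-monotone stability regions are known in multiclass queueing networks [9].

Section II gives the model and section III states the results. They are proved in section IV, with technical lemmas deferred to the appendices. Section V works out three examples, and section VI concludes.

## II. MODEL OF WIRELESS NETWORK

Let $G(V,E)$ be a conflict graph on $N\ge2$ links. A schedule is an independent set of $G$, which we identify with its incidence vector. The set of schedules is $\mathcal M$, and the capacity region is
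$$\Lambda=\{\lambda\ge0:\ \lambda<\mu\text{ for some }\mu\in\mathrm{Co}(\mathcal M)\}.$$
Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. Since $\mathbf 1/N\in\mathrm{Co}(\mathcal M)$, we have $\rho\,\mathrm{Co}(\mathcal M)\subseteq\Lambda$ for $0\le\rho<1$. For $v\ge0$, let
$$\alpha(v)=\max_{x\in\mathcal M}v\cdot x .$$
Thus $\alpha(\mathbf 1)$ is the independence number of $G$.

The arrivals $a_i(t)$ are independent Bernoulli variables with means $\lambda_i$. A link with $\lambda_i=0$ is called *idle*. If $x(t)$ is the schedule in slot $t$, then
$$q_i(t+1)=(q_i(t)-x_i(t+1))^++a_i(t+1).$$
We write $q_{max}=\max_iq_i$. As in [1], this quantity is known to all links, and a link takes part in the algorithm even when its queue is empty.

## III. MAIN RESULTS

### A. The algorithm

Fix a *floor ratio* $\beta\in(0,1)$. The weight of link $i$ is
$$\widetilde w_i(t)=\max\{f(q_i(t)),\ \beta f(q_{max}(t))\}. \tag{1}$$
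The choice made in [1] is $\beta=\epsilon/(2N)$. Throughout, $f$ is nondecreasing and unbounded, $f(0)=0$, and
$$k\,(f(k+1)-f(k))\to0\quad\text{as }k\to\infty. \tag{2}$$
Condition (2) holds for $f(k)=\log(1+k)/g(k)$ whenever $g$ increases to infinity, because then $f(k+1)-f(k)\le1/((k+1)g(k))$ for large $k$. It also holds for $\log\log(e+k)$.

In each slot a decision schedule is drawn independently from a fixed distribution on $\mathcal M$, under which every link is included with probability at least $p_0>0$. In slot $t+1$ the links act as follows.

(i) A link $i$ in the decision schedule that has no neighbor in $x(t)$ is active with probability $e^{\widetilde w_i(t)}/(1+e^{\widetilde w_i(t)})$, independently of the others. The remaining links in the decision schedule are inactive.

(ii) Links outside the decision schedule keep their state.

This covers both the basic algorithm of [1] and its distributed implementation, which is based on [13].

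The pair $(q(t),x(t))$ is a Markov chain, and for $\lambda\in\Lambda$ the state $(0,\emptyset)$ can be reached from every state. We call the network *stable* if, from every state, the time of the next visit to $(0,\emptyset)$ has finite mean. We call it *unstable* if $\liminf_t q_{max}(t)/t>0$ almost surely from every state. The algorithm is *throughput-optimal* on $G$ if the network is stable for all $\lambda\in\Lambda$.

### B. The stability region

For $\lambda\in\Lambda$, consider the problem
$$\text{minimize }\ D(v)=\alpha(v)-\lambda\cdot v\quad\text{subject to }v\ge\mathbf 1. \tag{3}$$
It is the dual of maximizing $\sum_i\mu_i$ over all $\mu\in\mathrm{Co}(\mathcal M)$ with $\mu\ge\lambda$. We call its minimizers *price vectors*. Since $D$ is convex and $D(v)\ge(\mu-\lambda)\cdot v$ for some $\mu>\lambda$, they form a nonempty compact convex set $\mathcal P(\lambda)$. Define
$$\kappa_-(\lambda)=\min_{v\in\mathcal P(\lambda)}\|v\|_\infty,\qquad \kappa_+(\lambda)=\max_{v\in\mathcal P(\lambda)}\|v\|_\infty .$$

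Under (1), no weight can exceed another by a factor larger than $1/\beta$. Stability depends on whether the prices fit in this range.

**Theorem 1.** *Let $G$ be any conflict graph and let $\lambda\in\Lambda$.*

*(i) If $\beta\kappa_+(\lambda)<1$, the network is stable.*

*(ii) If $\beta\kappa_-(\lambda)>1$, the network is unstable. Moreover, almost surely every limit point of $q(t)/t$ equals $(\lambda-\mu)^+$ for some $\mu\in\mathrm{Co}(\mathcal M)$ that maximizes*
$$\sum_i\min\{\mu_i,\lambda_i\}+\beta\sum_i(\mu_i-\lambda_i)^+. \tag{4}$$

According to (4), the algorithm values a wasted transmission at $\beta$ times a useful one. It leaves traffic unserved when doing so allows enough wasted transmissions.

**Remark 1.** *The theorem leaves out the borderline case $\beta\kappa_-\le1\le\beta\kappa_+$. Problem (3) is a linear program over the polyhedron $\{(v,P):v\ge\mathbf 1,\ P\ge\alpha(v)\}$, which does not depend on $\lambda$. Outside finitely many hyperplanes of rate vectors, its minimizer is unique and is one of finitely many vertices. Hence, for all but finitely many $\beta$, Theorem 1 decides every $\lambda\in\Lambda$ outside these hyperplanes.*

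### C. The guaranteed fraction of capacity

**Theorem 2.** *Let $\beta=\epsilon/(2N)$.*

*(i) If $0<\epsilon<2$, every network is stable for all $\lambda\in(1-\epsilon/2)\Lambda$.*

*(ii) Let $\epsilon>0$ and $\ell\ge1$, and take any rational numbers*
$$\max\{0,1-\epsilon/2\}<\rho_1<\dots<\rho_\ell<1 .$$
*Put $\rho_0=0$ and $\rho_{\ell+1}=1$. There are a conflict graph and a vector $\lambda^*\in\mathrm{Co}(\mathcal M)\setminus\Lambda$ such that, for $\rho\in(\rho_k,\rho_{k+1})$, the network with rates $\rho\lambda^*$ is stable if $k$ is even and unstable if $k$ is odd.*

Part (i) only adjusts the constant of [1]. Part (ii) with $\ell=1$ shows that no further improvement is possible. With larger $\ell$, it shows that any finite pattern of stable and unstable load intervals can occur above the guaranteed fraction.

### D. The critical floor

Define $\kappa^*(G)=\sup_{\lambda\in\Lambda}\kappa_+(\lambda)$ and $\beta^*(G)=1/\kappa^*(G)$.

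**Theorem 3.** *The algorithm is throughput-optimal on $G$ if $\beta<\beta^*(G)$. If $\beta>\beta^*(G)$, the network is unstable for some $\lambda\in\Lambda$. Furthermore:*

*(i) If $G$ is a perfect graph or a line graph, then $\beta^*(G)\ge1/(N-1)$. Equality holds for the star.*

*(ii) The minimum over all $N$-link graphs satisfies*
$$N^{-N/2-1}\le\min_G\beta^*(G)\le N^{-(1/6-o(1))N}.$$

*(iii) For each $L\ge1$ there is a graph with $9L+2$ links, maximum degree at most $7$, and $\beta^*(G)\le2^{-L}$.*

**Corollary 1.** *With $\beta=\epsilon/(2N)$ and $0<\epsilon\le2$, the algorithm is throughput-optimal on all perfect graphs and all line graphs. No choice $\beta=N^{-O(1)}$ is throughput-optimal on all graphs of maximum degree $7$.*

## IV. PROOF OF THE MAIN RESULTS

### A. Preliminaries

For a queue vector $q$, let
$$M=q_{max},\qquad W=f(M),\qquad T(q)=\lceil e^{(N^2+1)W}\rceil .$$
Condition (2) gives $f(k)=o(\log k)$, so $T(q)=M^{o(1)}$. In Lemmas 1–3, asymptotic notation refers to $M\to\infty$ and is uniform over all states with $q_{max}=M$.

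During a window of $T(q)$ slots, the weights hardly move and the schedule has nearly maximum weight on average.

**Lemma 1.** *Start the chain with $q(0)=q$ and any schedule, and let $T=T(q)$. Then $\|\widetilde w(t)-\widetilde w(0)\|_\infty=O(T^{-2})$ for all $t\le T$ on every sample path. Moreover, $\bar\mu=\frac1T\sum_{t=1}^TE[x(t)]$ satisfies*
$$\widetilde w(0)\cdot\bar\mu\ge\alpha(\widetilde w(0))-o(W).$$

See Appendix A for the proof. Next let $h(s,M)=\max\{\beta,f(s)/f(M)\}$, and define
$$u_i(q)=h(q_i,q_{max}),\qquad \Phi(q)=\sum_i\sum_{s=1}^{q_i}h(s,q_{max}).$$
On the finitely many $q$ with $f(q_{max})=0$, set $\Phi(q)=0$. For all other $q$, the vector $u(q)$ is the weight vector divided by $W$, and it belongs to the compact set
$$\mathcal U=\{u\in[\beta,1]^N:\ \|u\|_\infty=1\}.$$

**Lemma 2.** *We have $0\le\mathbf 1\cdot q-\Phi(q)=o(M)$. If $\|q'-q\|_\infty\le1$, then*
$$\Phi(q')-\Phi(q)=u(q)\cdot(q'-q)+o(1).$$

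See Appendix B for the proof.

### B. A key lemma

One family of test functions proves both stability and instability. For $z\ge\beta\mathbf 1$, let
$$\Phi_z(q)=\Phi(q)-z\cdot q .$$
By Lemma 2, $\Phi_z$ has bounded one-step increments, and
$$\Phi_z(q)=(\mathbf 1-z)\cdot q+o(q_{max}). \tag{5}$$
Let $d=\min_{u\in\mathcal U}D(u)$.

**Lemma 3.** *Fix $z\ge\beta\mathbf 1$. In the setting of Lemma 1,*
$$E[\Phi_z(q(T))]-\Phi_z(q)\le T\,\big(D(z)-d+o(1)\big).$$

*Proof:* Write $q(t+1)-q(t)=a(t+1)-x(t+1)+y(t+1)$, where $y_i(t+1)=x_i(t+1)1\{q_i(t)=0\}$ is the wasted service. If $q_i(t)=0$, then $u_i(q(t))=\beta\le z_i$. Therefore $(u(q(t))-z)\cdot y(t+1)\le0$.

Put $u=u(q)$. By Lemma 1, $u(q(t))=u+o(1)$ throughout the window. Lemma 2 then gives, for $t<T$,
$$\Phi_z(q(t+1))-\Phi_z(q(t))\le(u-z)\cdot(a(t+1)-x(t+1))+o(1).$$
Summing and taking expectations bounds the drift by $T[(u-z)\cdot(\lambda-\bar\mu)+o(1)]$. Finally, $z\cdot\bar\mu\le\alpha(z)$, and $u\cdot\bar\mu\ge\alpha(u)-o(1)$ by Lemma 1. Hence
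$$(u-z)\cdot(\lambda-\bar\mu)\le D(z)-D(u)+o(1)\le D(z)-d+o(1).\qquad\blacksquare$$

### C. Stability and instability

We now prove Theorem 1. Lowering the price of an idle link cannot increase $D$, so we can choose $v\in\mathcal P(\lambda)$ with $v_i=1$ on all idle links. Let $z=\beta v$.

Since $D$ is positively homogeneous, its minimizers over $\{z'\ge\beta\mathbf 1\}$ are the points of $\beta\mathcal P(\lambda)$. Under either hypothesis of the theorem, none of them lies in $\mathcal U$. Thus
$$2c:=d-D(z)>0 .$$

Sample the chain at the times $\tau_0=0$ and $\tau_{k+1}=\tau_k+T_k$, where $T_k=T(q(\tau_k))$. Let $\mathcal F_k$ be the history up to time $\tau_k$. By Lemma 3 there is a finite set of states $F=\{q_{max}\le B\}$ outside which
$$E[\Phi_z(q(\tau_{k+1}))-\Phi_z(q(\tau_k))\mid\mathcal F_k]\le-cT_k. \tag{6}$$

*1) Stability:* If $\beta\kappa_+<1$, then $\|z\|_\infty<1$, so $\Phi_z$ is bounded below by (5). The process $\Phi_z(q(\tau_k))+c\tau_k$, stopped when the sampled chain enters $F$, is a supermartingale. The mean hitting time of $F$ is therefore at most $(\Phi_z(q(0))-\inf\Phi_z)/c$.

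Each state has finitely many successors, so the mean return time to $F$ is also finite. Since $F$ is finite and $(0,\emptyset)\in F$ can be reached from each of its states, the network is stable.

*2) A fluctuation bound:* Fix any $z'\ge\beta\mathbf 1$, and suppose $q_{max}(0)\le n$ with $n\ge1$. Let $\xi_k$ be the increment $\Phi_{z'}(q(\tau_{k+1}))-\Phi_{z'}(q(\tau_k))$ minus its conditional mean given $\mathcal F_k$. With $C$ denoting constants that do not depend on $n$, we have
$$|\xi_k|\le CT_k,\qquad T_k\le C(n+\tau_k)^{1/2}.$$
Because $\tau_{l+1}$ is $\mathcal F_l$-measurable, $Y_k=\sum_{l<k}\xi_l/(n+\tau_{l+1})$ is a martingale. It satisfies
$$\sup_kE[Y_k^2]\le C\,E\sum_l\frac{T_l}{(n+\tau_{l+1})^{3/2}}\le C\int_n^\infty s^{-3/2}ds=2Cn^{-1/2}. \tag{7}$$
Summation by parts and Kronecker's lemma give, respectively,
$$\Big|\sum_{l<k}\xi_l\Big|\le2(n+\tau_k)\sup_l|Y_l|,\qquad \sum_{l<k}\xi_l=o(\tau_k)\ \text{ a.s.} \tag{8}$$

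*3) Transience:* Suppose $\beta\kappa_->1$. Then $z_j>1$ for some link $j$, and $\lambda_j>0$ by the choice of $v$. Put $c'=\min\{c,z_j-1\}$.

Start with $n$ packets at link $j$, no other packets, and the empty schedule. Then $\Phi_z(q(0))\le-c'n$. Apply the fluctuation bound with $z'=z$. For large $n$, (7) and Doob's inequality show that $\sup_l|Y_l|\le c'/4$ with probability at least $1/2$. On this event, (6) and (8) give
$$\Phi_z(q(\tau_k))\le-\tfrac{c'}2(n+\tau_k), \tag{9}$$
provided the sampled chain was outside $F$ at steps $0,\dots,k-1$. Take $n$ so large that $-c'n/2<\min_F\Phi_z$. By induction, the sampled chain never enters $F$, and (9) holds for all $k$. Since $T_k=o(\tau_k)$, it follows that $q_{max}(t)\to\infty$ on this event.

The starting state can be reached from $(0,\emptyset)$, and hence from every state. So every state is transient, and $q_{max}(t)\to\infty$ almost surely from every state.

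*4) Growth rates:* Since $q_{max}(t)\to\infty$, Lemma 3 and (8) imply that, for each $z'\ge\beta\mathbf 1$,
$$\limsup_t\Phi_{z'}(q(t))/t\le D(z')-d\quad\text{a.s.}$$
Apply this to a countable dense set of vectors $z'$ and use (5). Almost surely, every limit point $\gamma$ of the bounded sequence $q(t)/t$ satisfies
$$(\mathbf 1-z')\cdot\gamma\le D(z')-d\quad\text{for all }z'\ge\beta\mathbf 1. \tag{10}$$
The choice $z'=z$ gives $(z-\mathbf 1)\cdot\gamma\ge2c$, which proves instability.

It remains to identify $\gamma$. Up to the constant $\sum_i\lambda_i$, the objective (4) is
$$R(\mu)=\min_{u\in[\beta,1]^N}u\cdot(\mu-\lambda)=\beta\mathbf 1\cdot(\mu-\lambda)-(1-\beta)\mathbf 1\cdot(\lambda-\mu)^+ .$$
The first expression shows that $R\le d$ on $\mathrm{Co}(\mathcal M)$. By (10) and the minimax theorem, there is $\mu\in\mathrm{Co}(\mathcal M)$ such that
$$z'\cdot(\mu-\lambda+\gamma)\ge d+\mathbf 1\cdot\gamma\quad\text{for all }z'\ge\beta\mathbf 1 .$$
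This forces $\mu-\lambda+\gamma\ge0$, so $\gamma\ge(\lambda-\mu)^+$. Taking $z'=\beta\mathbf 1$ gives
$$d\le\beta\mathbf 1\cdot(\mu-\lambda)-(1-\beta)\mathbf 1\cdot\gamma\le R(\mu)\le d .$$
Hence $\mu$ maximizes $R$ and $\gamma=(\lambda-\mu)^+$. This completes the proof of Theorem 1.

### D. Networks with prescribed stability intervals

We turn to Theorem 2. If $\lambda\in(1-\epsilon/2)\Lambda$, then $\lambda\le\rho\mu$ for some $\mu\in\mathrm{Co}(\mathcal M)$ and $\rho<1-\epsilon/2$. Every price vector satisfies
$$(1-\rho)\|v\|_\infty\le(1-\rho)\alpha(v)\le D(v)\le D(\mathbf 1)\le N .$$
Thus $\kappa_+<2N/\epsilon$, and part (i) follows from Theorem 1.

Part (ii) is built from blocks whose prices jump at a chosen load. For integers $2\le r<K$ and $n\ge r$, the *block* $H(r,K,n)$ has two kinds of links.

- There are $rK$ *grid links*, arranged in $r$ rows and $K$ columns. Two of them conflict when they share neither a row nor a column.
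- For each column there are $n$ idle links, which conflict exactly with the grid links of that column.

A row serves more grid links than a column, but it silences all idle links. A column silences only a fraction $1/K$ of them.

**Lemma 4.** *Give each grid link the rate $\sigma/r$, where $0<\sigma<1$ and $\sigma\ne r/K$. Every price vector $v$ of the block satisfies*
$$\alpha(v)=\begin{cases}nK,&\sigma<r/K,\\[2pt] nK\dfrac{K-1}{K-r},&\sigma>r/K.\end{cases}$$

See Appendix C for the proof. We call these two numbers the low and the high *value* of the block. Their difference, $nK(r-1)/(K-r)$, is its *jump*. A single idle link is a *trivial block*, of value $1$.

*1) The network:* Take five modules $G_0,\dots,G_4$, each a disjoint union of blocks, where $G_4$ is a copy of $G_1$ and $G_3$ is a copy of $G_2$. For $j=1,2,3$, every link of $G_j$ conflicts with every link of $G_{j+1}$. Add a *hub* link $\star$, which conflicts with all of $G_0$, $G_2$ and $G_3$. Finally, add a set $I$ of isolated idle links. The hub plays the role of the bridge in Braess's network: its price will be a difference of two increasing functions of the load.

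Let $P_j$ be the maximum $v$-weight of a schedule inside $G_j$. Then
$$\alpha(v)=\sum_{i\in I}v_i+\max\{P_0+P_1+P_3,\ \ P_0+P_2+P_4,\ \ v_\star+P_1+P_4,\ \ P_0+P_1+P_4\}. \tag{11}$$

Fix a rational $\eta\in(0,1)$, and define
$$t_0(\rho)=1-\rho\eta,\qquad t_1(\rho)=t_4(\rho)=\frac{1+\rho\eta}2,\qquad t_2(\rho)=t_3(\rho)=\frac{1-\rho\eta}2 .$$
Let $\lambda^*$ give the rate $\eta$ to the hub, and the rate $t_j(1)/r$ to each grid link of a block $H(r,K,n)$ in $G_j$.

To see that $\lambda^*\in\mathrm{Co}(\mathcal M)$, use the first three patterns in (11) with probabilities $\frac{1-\eta}2,\frac{1-\eta}2,\eta$. In each nontrivial block of the chosen pattern, activate a uniformly random row. The module $G_0$ will be a single block $H(r,K,n)$. Every schedule then satisfies
$$Kx_\star+\sum_{i\in\text{grid of }G_0}x_i\le K,$$
and $\lambda^*$ satisfies this with equality. Hence $\lambda^*\notin\Lambda$.

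*2) Its prices:* Let the rates be $\rho\lambda^*$, and put $\sigma_j(\rho)=\rho\,t_j(1)/t_j(\rho)$. Each $\sigma_j$ is an increasing bijection of $[0,1]$ that maps rationals to rationals. We say that a block of $G_j$ *switches at* $\rho$ if $r/K=\sigma_j(\rho)$.

Bound the maximum in (11) from below by the average of its first three terms, with weights $\frac{1-\rho\eta}2,\frac{1-\rho\eta}2,\rho\eta$. The terms in $v_\star$ cancel in $D$, and we get
$$D(v)\ge\sum_{i\in I}v_i+\sum_{j=0}^4t_j(\rho)\sum_{H\subseteq G_j}D_{H,\sigma_j(\rho)}(v|_H). \tag{12}$$
Here $H$ ranges over blocks, and $D_{H,\sigma}$ is the objective (3) of $H$ with the rates of Lemma 4. Equality holds exactly when each of the first three terms attains the maximum in (11).

Suppose that no block switches at $\rho$. Minimize each summand in (12) separately. Then $P_j$ is the sum of the values of the blocks of $G_j$, so $P_1=P_4$ and $P_2=P_3$. We will ensure that $P_2\ge P_1$. Equality in (12) then holds if and only if
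$$v_\star=P_0+P_2-P_1. \tag{13}$$
Consequently, every price vector minimizes all the summands and satisfies (13). In particular, the price of a link in a block is at most the value of that block, and the links of $I$ have price $1$.

*3) The parameters:* Choose $\eta$ so small that $\sigma_0(\rho_1)>1-\epsilon/2$.

For $k=2,\dots,\ell$, take one block that switches at $\rho_k$. Place it in $G_1$ if $k$ is even and in $G_2$ if $k$ is odd. The jump of a block is a fixed positive rational multiple of its parameter $n$. We can therefore give all these blocks the same jump $J$, where $J$ is a large integer and $J>2/\epsilon$. (If $\ell=1$, take any integer $J>2/\epsilon$.)

Let $\Delta$ be the value of $P_2-P_1$ when all blocks are low. Add trivial blocks to $G_2$ until $\Delta\ge J$. As $\rho$ increases, $P_2-P_1$ alternates between $\Delta$ and $\Delta-J$, so it is never negative.

Let $G_0=H(r,K,n)$ switch at $\rho_1$, and call its values $P^{lo}$ and $P^{hi}$. Since $1-r/K<\epsilon/2$, we can multiply $r$ and $K$ by a common integer so that
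$$\theta:=\frac\epsilon2\cdot\frac{K-1}{K-r}>1 .$$
Only $n$ and $|I|$ remain to be chosen. By (13), for $\rho\in(\rho_k,\rho_{k+1})$,
$$v_\star=\begin{cases}P^{lo}+\Delta,&k=0,\\ P^{hi}+\Delta,&k\text{ odd},\\ P^{hi}+\Delta-J,&k\ge2\text{ even}.\end{cases}$$
Because $J>2/\epsilon$, there is an integer $N$ with
$$P^{hi}+\Delta-J<2N/\epsilon<P^{hi}+\Delta. \tag{14}$$
It satisfies $N>\frac\epsilon2P^{hi}=\theta nK$. The number of links outside $I$ is $nK+O(1)$ as $n\to\infty$. For large $n$ we can thus choose $I$ so that the network has exactly $N$ links.

For large $n$ we also have $P^{lo}\le P^{hi}-J$, and every block has value at most $P^{hi}<2N/\epsilon$. By (14), $\kappa_+<2N/\epsilon$ for even $k$, and $\kappa_->2N/\epsilon$ for odd $k$. Theorem 1 completes the proof of Theorem 2.

**Remark 2.** *The zero rates are a convenience. Price vectors are locally bounded on $\Lambda$, and a limit of price vectors is a price vector for the limiting rates. Both hypotheses of Theorem 1 are therefore open conditions in $\Lambda$. At any finite collection of loads inside the intervals of Theorem 2, the conclusions persist when the idle links receive sufficiently small positive rates.*

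### E. Bounds on the critical floor

We finally prove Theorem 3. If $\beta<\beta^*(G)$, Theorem 1(i) applies to every $\lambda\in\Lambda$.

If $\beta>\beta^*(G)$, choose $\lambda\in\Lambda$, $v\in\mathcal P(\lambda)$ and $i$ with $\beta v_i>1$. Increase $\lambda_i$ by a small $\delta>0$ to obtain $\lambda'\in\Lambda$. With $D$ the objective for $\lambda$, each $v'\in\mathcal P(\lambda')$ satisfies
$$D(v')-\delta v_i'\le D(v)-\delta v_i\le D(v')-\delta v_i .$$
Hence $v'_i\ge v_i$, so $\beta\kappa_-(\lambda')>1$ and the network is unstable at $\lambda'$.

The remaining claims rest on two lemmas, proved in Appendices D and E.

**Lemma 5.** *Suppose $\mathrm{Co}(\mathcal M)=\{\mu\ge0:\ c^k\cdot\mu\le b_k\text{ for all }k\}$, where the $c^k$ are finitely many nonzero vectors with entries in $\{0\}\cup[1,\Gamma]$. Then $\kappa^*(G)\le\Gamma(N-1)$. In particular, $\kappa^*(G)\le N^{N/2+1}$ for every graph.*

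**Lemma 6.** *Let $A$ be a $k\times n$ matrix with entries in $\{0,1\}$, with $k\ge1$ and no zero row. Suppose its kernel is spanned by a vector $\zeta$ with no zero entry. Then there is a graph on $2n+k$ links with*
$$\kappa^*(G)\ge\max_j|\zeta_j|\big/\min_j|\zeta_j| .$$

*1) Perfect graphs and line graphs:* For a perfect graph, $\mathrm{Co}(\mathcal M)$ is described by nonnegativity and the clique inequalities [14]. For a line graph it is the matching polytope, which is described by nonnegativity and the degree and odd-set inequalities [15]. In both cases Lemma 5 applies with $\Gamma=1$.

On a star whose center has positive rate, the price of the center is at least the sum of the prices of the leaves. Otherwise, raising it would decrease $D$. Hence $\kappa^*\ge N-1$ for the star, and (i) follows.

*2) General graphs:* The lower bound in (ii) is part of Lemma 5. For the upper bound we use a theorem of Alon and Vu [16]: there are invertible $n\times n$ matrices $Q$ with entries in $\{0,1\}$ such that some entry of $Q^{-1}$ has absolute value $n^{(1/2+o(1))n}$.

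Let this entry lie in column $l$, and let $e_l$ be the $l$-th unit vector. The kernel of $[Q\mid e_l]$ is spanned by $(Q^{-1}e_l,-1)$. Delete the columns where this vector vanishes, and then delete all zero rows. Lemma 6 gives a graph with at most $3n+2$ links and $\kappa^*\ge n^{(1/2+o(1))n}$.

Take $n=\lfloor(N-2)/3\rfloor$, and add isolated links to reach $N$ links. This does not decrease $\kappa^*$, because (3) separates over connected components. Part (ii) follows.

*3) Bounded degree:* Apply Lemma 6 to the equations
$$\zeta_{3i}+\zeta_{3i+1}=0,\qquad\zeta_{3i}+\zeta_{3i+2}=0,\qquad\zeta_{3i+1}+\zeta_{3i+2}+\zeta_{3i+3}=0,\qquad0\le i<L. \tag{15}$$
There are $3L$ equations in $3L+1$ unknowns. Up to scaling, the only solution is $\zeta_{3i}=2^i$ and $\zeta_{3i+1}=\zeta_{3i+2}=-2^i$. The resulting graph has $9L+2$ links and $\kappa^*\ge2^L$. Its degrees are at most $7$, as checked in Appendix E. This completes the proof of Theorem 3, and Corollary 1 is immediate.

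## V. EXAMPLES

*A network with no loss.* The $24$-link grid simulated in [1] has one-hop interference, so its conflict graph is a line graph. On it, the algorithm is throughput-optimal for every $0<\epsilon\le2$. The guarantee $(1-\epsilon)\Lambda$ gives nothing once $\epsilon\ge1$.

*A starved link.* Take $H(3,4,7)$ and add a hub that conflicts with all of its links, so that $N=41$. Let $\epsilon=1$, so $\beta=1/82$. Give each grid link the rate $0.3$ and the hub the rate $0.01$. This is $91\%$ of capacity.

Averaging as in (12) gives $D(v)\ge0.99\,D_{H,\,0.9/0.99}(v|_H)$, with equality exactly when the price of the hub equals the maximum weight of a schedule of the block. Since $0.9/0.99>3/4$, Lemma 4 shows that the hub has price $84>82$. The network is therefore unstable.

To find the growth rate, let $u$ equal $21\beta$ on the grid links, $\beta$ on the idle links, and $1$ on the hub. Then
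$$R(\mu)\le u\cdot(\mu-\lambda)\le84\beta-u\cdot\lambda-(84\beta-1)\mu_\star .$$
The mixture of rows and columns in Appendix C, with $\sigma=0.9$, has $\mu_\star=0$ and attains equality. Every maximizer of (4) thus has $\mu_\star=0$. By Theorem 1, $q_\star(t)/t\to0.01$ almost surely, so the long-run throughput of the hub is zero.

*A small floor.* For $\epsilon=0.01$, take $L=15$ in Theorem 3(iii). Then $N=137$ and $2N/\epsilon=27400<2^{15}$. The algorithm is not throughput-optimal on this network, although no link has more than seven conflicts.

## VI. CONCLUSIONS

A floor proportional to the largest weight limits the ratio between any two weights. Apart from a borderline case, CSMA with such a floor is stable exactly when the dual prices of the traffic respect this limit. For the algorithm of [1], the guarantee $1-\epsilon$ can be raised to $1-\epsilon/2$ and no further, while on perfect graphs and line graphs there is no loss at all for $\epsilon\le2$.

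These are statements about long-run behavior. The floor has little effect while $\beta f(q_{max})$ is small, and we have not estimated how long an initially empty network takes to show the instability. The borderline case of Theorem 1 also remains open.

## APPENDIX A

*Proof of Lemma 1:* By (2), $C_f=\sup_{k\ge0}(k+1)(f(k+1)-f(k))$ is finite. Since $f(k)=o(\log k)$ and $\log T=O(W)$, for large $M$ we have
$$M\ge2T^3,\qquad f(3T^3)\le\beta W/2 .$$
Each queue, and also $q_{max}$, changes by at most one per slot. If one of these quantities starts at $2T^3$ or more, it stays at least $T^3$ during the window. Its image under $f$ then changes by at most $C_f/T^2$. This applies to $q_{max}$, so in particular $f(q_{max}(t))\ge W/2$.

If $q_i(0)<2T^3$, then $f(q_i(t))\le f(3T^3)\le\beta f(q_{max}(t))$, so link $i$ stays on the floor. In both cases,
$$|\widetilde w_i(t)-\widetilde w_i(0)|\le C_f/T^2\qquad(t\le T).$$

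Let $\hat x(t)$ be the schedule chain with the weights frozen at $\widetilde w(0)$, started from $x(0)$. Couple it with $x(t)$ by using the same decision schedules and the same uniform random variables. The function $e^w/(1+e^w)$ is $1$-Lipschitz. Hence the two chains differ by time $T$ with probability at most $NC_f/T=o(1)$.

Given the decision schedule, a step of the frozen chain resamples the chosen coordinates from their conditional law under $\pi(x)=e^{\widetilde w(0)\cdot x}/Z$. So $\pi$ is stationary for it.

Consider $N$ consecutive slots. Suppose that, for each $j$, the decision schedule of the $j$-th slot contains link $j$ and all of its members become inactive. Then the schedule is empty at the end. From any state, this event has probability at least $p=p_0^N(1+e^W)^{-N^2}$. By Doeblin's bound, the law of $\hat x(t)$ is within total variation distance $(1-p)^{\lfloor t/N\rfloor}$ of $\pi$. The average of these distances over the window is at most $N/(pT)=O(e^{-W})$.

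Finally, the entropy of $\pi$ is at most $N\log2$, so
$$E_\pi[\widetilde w(0)\cdot x]\ge\log Z-N\log2\ge\alpha(\widetilde w(0))-N\log2 .$$
Since $0\le\widetilde w(0)\cdot x\le NW$, the two approximations above change this mean by $o(W)$. ■

## APPENDIX B

*Proof of Lemma 2:* For $s\le M$ we have $0\le1-h(s,M)\le(f(M)-f(s))/W$. Also,
$$\sum_{s=1}^M(f(M)-f(s))=\sum_{k=1}^{M-1}k(f(k+1)-f(k))\le C_fM .$$
Hence $0\le\mathbf 1\cdot q-\Phi(q)\le NC_fM/W$, which is the first claim.

Let $M'=q'_{max}$, so that $|M'-M|\le1$. For $s\le M'$,
$$|h(s,M')-h(s,M)|\le\frac{|f(M')-f(M)|}{f(M)}\le\frac{C_f}{MW}.$$
The sum defining $\Phi(q')$ has at most $N(M+1)$ terms. Replacing $M'$ by $M$ in it therefore costs $O(1/W)$.

After this replacement, link $i$ contributes $h(q_i+1,M)$, $0$ or $-h(q_i,M)$ to $\Phi(q')-\Phi(q)$, according as $q'_i-q_i$ is $1$, $0$ or $-1$. Since $0\le h(q_i+1,M)-h(q_i,M)\le C_f/W$, the second claim follows. ■

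## APPENDIX C

*Proof of Lemma 4:* We use complementary slackness. Suppose a distribution on schedules has mean $\mu\ge\lambda$. For every $v\ge\mathbf 1$,
$$D(v)=[\alpha(v)-\mu\cdot v]+[(\mu-\lambda)\cdot(v-\mathbf 1)]+(\mu-\lambda)\cdot\mathbf 1,$$
and both brackets are nonnegative. If they vanish for one $v$, they vanish for every price vector. In that case, under every price vector, each schedule in the support has maximum weight, and each link with $\mu_i>\lambda_i$ has price $1$.

The grid links of a schedule lie in one row or in one column. Let $v^w$ equal $w$ on the grid links and $1$ on the idle links. A schedule with $j$ links of one row has weight at most $jw+n(K-j)$, which is linear in $j$. Hence
$$\alpha(v^w)=\max\{nK,\ \ rw+n(K-1),\ \ Kw\}.$$
These three values are attained by the set of all idle links, by a *column schedule* (a column together with the idle links of all other columns), and by a row.

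Suppose $\sigma<r/K$. Use each column schedule with probability $\sigma/r$, and the set of all idle links with the remaining positive probability. Each grid link is served at exactly its rate, and each idle link at a positive rate. Both brackets vanish for $v^w$ with $w=n/r\ge1$. So every price vector equals $1$ on the idle links, and the set of these links has maximum weight. Thus $\alpha(v)=nK$.

Suppose $\sigma>r/K$. With probability $(1-\sigma)/(1-r/K)\in(0,1)$ use a uniformly random column schedule, and otherwise use a uniformly random row. Again each grid link is served at rate $\sigma/r$, and each idle link at a positive rate. Both brackets vanish for $v^w$ with $w=n(K-1)/(K-r)\ge n$.

So under every price vector $v$, the idle links have price $1$, and all rows and column schedules have weight $\alpha(v)$. Summing the prices of the grid links by rows and by columns gives
$$r\,\alpha(v)=K\big(\alpha(v)-n(K-1)\big),$$
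which is the claimed value. ■

## APPENDIX D

*Proof of Lemma 5:* Let $\lambda\in\Lambda$ and $v\in\mathcal P(\lambda)$. The slacks $s_k=b_k-c^k\cdot\lambda$ are positive. By linear programming duality there is $y\ge0$ with
$$\hat v:=\sum_ky_kc^k\ge v,\qquad\sum_ky_kb_k=\alpha(v).$$
Therefore $D(v)\ge\sum_ky_ks_k$. On the other hand, if $y'\ge0$ and $v'=\sum_ky'_kc^k\ge\mathbf 1$, then
$$D(v)\le D(v')\le\sum_ky'_ks_k .$$
It follows that no positive coordinate of $y$ can be decreased while keeping $\hat v\ge\mathbf 1$.

Let $S=\{j:\hat v_j=1\}$. For each $k$ with $y_k>0$, there is thus some $j\in S$ with $c^k_j\ge1$. Consequently
$$\sum_ky_k\le\sum_{j\in S}\hat v_j=|S| .$$
If $S=V$, then $v=\mathbf 1$. Otherwise $\|v\|_\infty\le\Gamma|S|\le\Gamma(N-1)$.

For a general graph, $\mathrm{Co}(\mathcal M)$ is full-dimensional and closed downward in the nonnegative orthant. Each facet other than a nonnegativity constraint has the form $c\cdot\mu\le1$ with $c\ge0$, and is tight at $N$ linearly independent schedules. By Cramer's rule, a positive multiple of $c$ has entries that are absolute values of determinants of $N\times N$ matrices with entries in $\{0,1\}$. These are integers, and Hadamard's inequality bounds them by $N^{N/2}$. So we may take $\Gamma=N^{N/2}$. ■

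## APPENDIX E

*Proof of Lemma 6:* Scale $\zeta$ so that $\min_j|\zeta_j|=1$, and let $U=\max_j|\zeta_j|$. Let $R_l$ be the support of row $l$, and split it into $R_l^+$ and $R_l^-$ according to the sign of $\zeta_j$. Since $A\zeta=0$, both parts are nonempty, and
$$\omega_l:=\sum_{j\in R_l^+}|\zeta_j|=\sum_{j\in R_l^-}|\zeta_j|\le U|R_l|/2 .$$

The graph has links $y_j$ and $b_j$ for each column $j$, and a link $s_l$ for each row $l$. The conflicts are:

- $y_j$ with $b_j$;
- $y_j$ with $y_{j'}$, if $j\in R_l^+$ and $j'\in R_l^-$ for some $l$;
- $s_l$ with $b_j$, if $j\in R_l$;
- $s_l$ with $s_{l'}$, if $l\ne l'$ and $R_l\cap R_{l'}\ne\emptyset$.

Define a vector $v^0\ge\mathbf 1$ by
$$v^0(y_j)=|\zeta_j|,\qquad v^0(b_j)=U,\qquad v^0(s_l)=U|R_l|-\omega_l .$$

In any schedule, the active links $s_l$ have disjoint sets $R_l$. If $s_l$ is active, then no $b_j$ with $j\in R_l$ is active, and the active $y_j$ with $j\in R_l$ have indices on one side of the split. Together with $s_l$, they weigh at most $U|R_l|$. For every remaining index $j$, the pair $y_j,b_j$ contributes at most $U$. Hence $\alpha(v^0)\le Un$. Equality is attained by each of the $2k$ schedules
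$$S_l^\pm=\{s_l\}\cup\{y_j:j\in R_l^\pm\}\cup\{b_j:j\notin R_l\}.$$

Let $\mu$ be the average of these schedules. For $0<\delta<1$, let $v^\delta$ be a price vector for the rates $(1-\delta)\mu\in\Lambda$. Then
$$0\le\alpha(v^\delta)-\mu\cdot v^\delta\le D(v^\delta)\le D(v^0)=\delta Un .$$
By Lemma 5, $\|v^\delta\|_\infty\le\kappa^*(G)<\infty$. As $\delta\to0$, there is therefore a limit point $v\ge\mathbf 1$ with $\|v\|_\infty\le\kappa^*(G)$ and $\alpha(v)=\mu\cdot v$.

All the schedules $S_l^\pm$ then have the same $v$-weight. Comparing $S_l^+$ with $S_l^-$ for each $l$ shows that the vector with entries $\mathrm{sgn}(\zeta_j)\,v(y_j)$ lies in the kernel of $A$. Hence $v(y_j)=c|\zeta_j|$ for a constant $c$, and $v\ge\mathbf 1$ forces $c\ge1$. Thus $\kappa^*(G)\ge U$.

In the system (15), each unknown occurs in at most three equations and shares an equation with at most four other unknowns. Each equation has at most three unknowns and meets at most four other equations. The links $y_j$, $b_j$ and $s_l$ therefore have degrees at most $5$, $4$ and $7$, respectively. ■
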